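# The Fastest Gossip Method with $K$ Communications per Gradient: Distributed Triple Momentum for Condition Numbers $\kappa\ge4$

Claude

*Autonomous unpublished manuscript*

## Abstract

The triple momentum (TM) method minimizes a smooth strongly convex function with condition number $\kappa$ at the rate $1-1/\sqrt\kappa$, which is optimal in high dimension. We determine how much communication is needed to keep this rate on a fixed undirected network, and what is lost with less. We study *gossip methods*. These are deterministic, follow a prescribed synchronous schedule, use scalar coefficients common to all agents, and communicate through a gossip matrix of condition number at most $\chi$. For $\kappa\ge4$ and every integer $K\ge1$, their optimal worst-case rate with $K$ gossip rounds per gradient round is

$$
\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt\kappa-\theta_K}{\sqrt\kappa+\theta_K}\Big\},\qquad
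\theta_K=\frac{1-\zeta^K}{1+\zeta^K},\qquad \zeta=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
$$

An explicit distributed TM method attains this rate, and the lower bound holds for every ordering of the rounds. For every $\kappa>1$ we obtain the least $K$ that preserves the centralized rate. As $\kappa,\chi\to\infty$, using the fewest gradients costs $\ln3$ times the least possible communication. Finally, for fixed $\chi,K$ and large $\kappa$, the threshold $\zeta^K=1/3$ for the centralized rate persists when agents may send arbitrary linear combinations of their stored vectors along the edges.

## 1 Introduction

Agents that jointly minimize a sum of private costs spend two resources: local gradient evaluations and exchanges with their neighbors. Either can be the bottleneck. A designer therefore needs to know the best convergence rate available for each ratio between the two.

For a single agent the answer is known. On smooth strongly convex functions with condition number $\kappa$, the TM method of Van Scoy, Freeman and Lynch [2] reduces the distance to the minimizer at the rate $1-1/\sqrt\kappa$. Drori and Taylor [3] proved that no deterministic first-order method has a better dimension-free rate. Sun, George and Kia [1] derived a high-resolution ODE for the TM method and proposed, as future work, to develop it into a distributed algorithm. This raises two questions. Can a network keep the TM rate, and at what price in communication?

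On networks, optimality is known up to constant factors in the exponent. Scaman et al. [4] proved that order $\sqrt{\kappa\chi}\ln(1/\epsilon)$ communication rounds are needed for accuracy $\epsilon$, where $\chi$ is the condition number of the gossip matrix. They matched this bound with dual gradients and Chebyshev acceleration. Kovalev, Salim and Richtárik [5] matched it with order $\sqrt\kappa\ln(1/\epsilon)$ primal gradients, and [6] treats affine constraints. These results do not identify the optimal rate, and they cannot show whether the two resources compete. Sharp network results are available for unaccelerated methods: the rate of centralized gradient descent is recovered with several gossip rounds per gradient in [7], and exact rates of gradient tracking are computed in [8]. The TM rate also survives the addition of a proximal term [9], which covers networks with exact averaging.

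In this paper we solve the two-resource problem for the gossip methods defined in Section 2.1.

- For $\kappa\ge4$ and every integer $K\ge1$, we find the minimax error after $N$ gradient rounds and $KN$ gossip rounds, up to a factor independent of $N$ (Theorem 4.3). A distributed TM method attains it (Theorem 4.1).
- We prove a lower bound for every prescribed schedule, with one explicit factor for each run of gossip rounds (Theorem 4.2).
- For every $\kappa>1$ we find the least $K$ that preserves the TM rate. One round suffices exactly when $\chi\le(2-1/\sqrt\kappa)^2$. For $\kappa\ge4$ and larger $\chi$, no gossip method is optimal in both resources (Corollary 4.1).
- In the broader message-passing model of [4], with at most $K$ exchanges after each gradient round, we prove a nearly matching bound. It gives the same threshold as $\kappa\to\infty$ (Theorem 4.4).

The upper bound uses the off-by-one integral quadratic constraint of [10], which also underlies the TM and robust momentum methods [2, 11]. We combine it with an all-pass network filter. Related frequency-domain designs appear in [12, 13]. The lower bounds follow the chain constructions of [4, 6, 14]. The new device is a chain whose links have different lengths but the same impedance, so that their decay factors multiply exactly. The network of Theorem 4.4 is built by a polynomial mapping of Jacobi matrices, in the spirit of [15].

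*Notations*: $\mathcal S_{M,L}$ is the class of $M$-strongly convex functions with $L$-Lipschitz gradient, where $0<M<L$ and $\kappa=L/M$. The vector of ones is $\mathbf 1$, and $\mathsf e_i$ is a coordinate vector. We write $W$ also for $W\otimes I_d$. A convex function $G$ with $1$-Lipschitz gradient satisfies [16, Theorem 2.1.5]

$$
G(v')\ge G(v)+\langle\nabla G(v),v'-v\rangle+\tfrac12\|\nabla G(v')-\nabla G(v)\|^2. \tag{1}
$$

## 2 Problem definition

Consider $n$ agents on a connected undirected graph and the problem

$$
x^\star=\operatorname*{argmin}_{x\in\mathbb R^d}\ \sum_{i=1}^nf_i(x),\qquad f_i\in\mathcal S_{M,L}. \tag{2}
$$

A *gossip matrix* is a symmetric $W\in\mathbb R^{n\times n}$ whose off-diagonal entries vanish outside the edges, whose kernel is spanned by $\mathbf 1$, and whose other eigenvalues lie in $[1,\chi]$. Here $\chi>1$ is given. For stacked vectors let $F(y)=\sum_if_i(y_i)$, and put

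$$
y^\star=\mathbf 1\otimes x^\star,\qquad g^\star=\nabla F(y^\star),\qquad D=\|y^\star\|+\|g^\star\|/L .
$$

Optimality means that $y^\star\in\ker W$ and $g^\star\in\operatorname{ran}W$. All methods start at $0$, and $D$ measures the initial error. For real $t\ge0$ we let

$$
\zeta=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad
\theta_t=\frac{1-\zeta^t}{1+\zeta^t},\qquad
q_t=\frac{\sqrt\kappa-\theta_t}{\sqrt\kappa+\theta_t},\qquad
\rho_{\rm TM}=1-\frac1{\sqrt\kappa},\qquad
\rho_t=\max\{\rho_{\rm TM},q_t\}. \tag{3}
$$

Note that $\theta_1=1/\sqrt\chi$.

### 2.1 Classes of methods

A *gossip method* stores stacked vectors, starting from $0$, and may form their linear combinations with scalar coefficients.

- In a *gradient round* it evaluates $F$ and $\nabla F$ at one such combination and stores the gradient.
- In a *gossip round* it multiplies any number of stored vectors by $W$ and stores the products.

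Its output $\hat y$ is a linear combination of stored vectors. The coefficients may depend deterministically on everything observed. The order of the rounds, called the *schedule*, may depend only on $M,L,\chi$ and the numbers of rounds. This class contains gradient tracking and the primal methods of [5]. We define

$$
\mathcal E(N,R)=\inf_{\text{methods}}\ \sup_{n,\,d,\,W,\,f_i}\ \frac{\|\hat y-y^\star\|}{D}.
$$

The infimum is over gossip methods with at most $N$ gradient rounds and $R$ gossip rounds, and the supremum is over instances with $D>0$.

A *message-passing method* [4] has more freedom. Agent $i$ holds a subspace $\mathcal M_i$, initially $\{0\}$, and outputs a vector in it. A gradient round adds to $\mathcal M_i$ gradients of $f_i$ at points of $\mathcal M_i$. A communication round adds to $\mathcal M_i$ the subspaces of all neighbors. The edge weights play no role, and the agents may use different coefficients.

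### 2.2 The TM method and Chebyshev acceleration

With $\rho=\rho_{\rm TM}$, the query points of the TM method [2] satisfy

$$
y_{k+1}=(1+\beta)y_k-\beta y_{k-1}-\alpha\big[(1+\gamma)\nabla f(y_k)-\gamma\nabla f(y_{k-1})\big], \tag{4}
$$

where $\alpha=(1+\rho)/L$, $\beta=\rho^2/(2-\rho)$ and $\gamma=\beta/(1+\rho)$. We use the following lower bound.

**Lemma 2.1** (Centralized lower bound [3]). *For every deterministic method that starts at $0$ and makes $N$ calls to a value and gradient oracle, there is $f\in\mathcal S_{M,L}$ on $\mathbb R^{2N+1}$, with $x^\star\ne0$, on which the output satisfies $\|\hat x-x^\star\|\ge\rho_{\rm TM}^N\|x^\star\|$.*

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K\ge1$. As in [4], we use

$$
p_K(\lambda)=\frac{\mathsf T_K(\ell(0))-\mathsf T_K(\ell(\lambda))}{\mathsf T_K(\ell(0))+1},\qquad
\ell(\lambda)=\frac{\chi+1-2\lambda}{\chi-1}. \tag{5}
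$$

Since $\mathsf T_K(\ell(0))=(\zeta^K+\zeta^{-K})/2$, this polynomial vanishes at $0$ and maps $[1,\chi]$ onto $[\theta_K^2,1]$. Every value in $(\theta_K^2,1)$ is taken at $K$ distinct points of $(1,\chi)$. Multiplication by $P=p_K(W)$ takes $K$ gossip rounds.

## 3 Distributed Form of the TM Method

Choose a target rate $\rho<1$ with

$$
\rho_K\le\rho\le\sqrt\kappa-1. \tag{6}
$$

The choice $\rho=\rho_K$ is admissible whenever $\kappa\ge4$, and also whenever $\rho_K=\rho_{\rm TM}$. Set

$$
\omega=\frac{1+\rho}{\kappa(1-\rho)},\qquad \nu_a=\max\{0,1-1/\omega\},\qquad \nu_b=\max\{0,1-\omega\}.
$$

At least one of $\nu_a,\nu_b$ is zero, and $(1-\nu_b)/(1-\nu_a)=\omega$. The inequalities $\rho_{\rm TM}\le\rho\le\sqrt\kappa-1$ are equivalent to $1-\rho^2\le\omega\le1/(1-\rho^2)$. Hence

$$
0\le\nu_a,\nu_b\le\rho^2. \tag{7}
$$

Starting from $\xi_0=a_{-1}=b_{-1}=r_{-1}=r_{-2}=0$, the *distributed TM method* is

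$$
y_k=\xi_k+\nu_aa_{k-1}+\nu_bb_{k-1}, \tag{8a}
$$

$$
a_k=\frac{\nabla F(y_k)-My_k}{L-M},\qquad b_k=y_k-a_k, \tag{8b}
$$

$$
\eta_k=(b_k-\nu_bb_{k-1})-(a_k-\nu_aa_{k-1}), \tag{8c}
$$

$$
r_k=(1+\rho^2)r_{k-1}-\rho^2r_{k-2}+\tfrac{(1+\rho)^2}{2}\,P\big[\eta_k-(1+\tfrac1\kappa)r_{k-1}+\rho(1-\tfrac1\kappa)r_{k-2}\big], \tag{8d}
$$

$$
\xi_{k+1}=\rho\,\eta_k-(1-\tfrac1\kappa)(r_k-\rho^2r_{k-2}). \tag{8e}
$$

Each iteration uses one gradient round and $K$ gossip rounds. Only (8d) requires communication.

**Remark 3.1** (Relation to the TM method). Let $n=1$ and $\rho=\rho_{\rm TM}$. Then $r_k=0$, $\nu_a=0$ and $\nu_b=\rho^2$, so

$$
y_{k+1}=\rho(2+\rho)b_k-\rho y_k-\rho^3b_{k-1},\qquad b_k=\frac{y_k-\nabla f(y_k)/L}{\rho(2-\rho)}.
$$

For $k\ge1$ this is (4). Thus the TM method is the feedback $\xi_{k+1}=\rho\eta_k$. On a network, (8d) and (8e) keep this feedback for the average. They correct the disagreement components through a filter that creates no energy. $\square$

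## 4 Convergence Analysis

We first identify the equilibrium of (8).

**Lemma 4.1** (Equilibrium point of (8)). *The recursion (8) has a constant solution with $y=y^\star$ and $r=r^\star\in\operatorname{ran}P$.*

**Proof.** Define $a^\star,b^\star,\eta^\star,\xi^\star$ from $y^\star$ by (8a)–(8c), and let $c_0=(1-\nu_a)/(L-M)$. Using $\omega L=M(1+\rho)/(1-\rho)$, we obtain

$$
\eta^\star=c_0\Big[\frac{2M}{1-\rho}y^\star-(1+\omega)g^\star\Big],\qquad
\xi^\star=c_0\Big[\frac{2\rho M}{1-\rho}y^\star+(1-\omega)g^\star\Big].
$$

Let $r^\star=-c_0g^\star/(1-\rho)$, which lies in $\operatorname{ran}W=\operatorname{ran}P$. We have

$$
(1+\tfrac1\kappa)-\rho(1-\tfrac1\kappa)=(1-\rho)(1+\omega).
$$

The bracket in (8d) is therefore a multiple of $y^\star\in\ker P$, so (8d) holds. Equation (8e) follows from $-\rho(1+\omega)+(1-\tfrac1\kappa)(1+\rho)=1-\omega$. $\blacksquare$

**Theorem 4.1** (Convergence of the distributed TM method). *Let $K\ge1$ be an integer and let $\rho<1$ satisfy (6). There is $C=C(\kappa,\chi,\rho)$ such that, for every instance of (2) and every gossip matrix, the iterates of (8) satisfy*

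$$
\|y_k-y^\star\|\le C\rho^kD,\qquad k\ge0.
$$

*The same holds when $\mathbb R^d$ is replaced by a Hilbert space.*

**Proof.** A bar denotes the deviation from the equilibrium of Lemma 4.1.

*Step 1: the local computation dissipates energy.* The function

$$
G(v)=\frac{F(y^\star+v)-F(y^\star)-\langle g^\star,v\rangle-\frac M2\|v\|^2}{L-M}
$$

is convex with $1$-Lipschitz gradient. It satisfies $G(0)=0$, $\nabla G(0)=0$ and $\nabla G(\bar y_k)=\bar a_k$.

Suppose that $\nu_a=0$, and put $\Phi_k=G(\bar y_k)-\frac12\|\bar a_k\|^2$. Substituting $\bar y=\bar a+\bar b$ in (1) gives

$$
\Phi_j\ge\Phi_k+\langle\bar a_k,\bar b_j-\bar b_k\rangle,\qquad j,k\ge0 .
$$

This also holds when either point is the optimum, where $\bar a=\bar b=0$ and $\Phi=0$. Hence $0\le\Phi_k\le\langle\bar a_k,\bar b_k\rangle$. For $k\ge1$, using (7),

$$
\langle\bar a_k,\bar b_k-\nu_b\bar b_{k-1}\rangle
=\nu_b\langle\bar a_k,\bar b_k-\bar b_{k-1}\rangle+(1-\nu_b)\langle\bar a_k,\bar b_k\rangle
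\ge\Phi_k-\rho^2\Phi_{k-1}.
$$

If instead $\nu_b=0$, we apply the same argument to $\frac12\|v\|^2-G(v)$. This function has the same properties as $G$ and exchanges the roles of $a$ and $b$.

By (8a) and (8c), $\bar\xi_k$ and $\bar\eta_k$ are the sum and the difference of $\bar b_k-\nu_b\bar b_{k-1}$ and $\bar a_k-\nu_a\bar a_{k-1}$. In both cases we therefore have

$$
\|\bar\xi_k\|^2-\|\bar\eta_k\|^2\ge4(\Phi_k-\rho^2\Phi_{k-1}),\qquad \Phi_k\ge0,\qquad k\ge1. \tag{9}
$$

*Step 2: the network filter is lossless.* We work in each eigenspace of $P$ separately. On $\ker P$ we have $\bar r_k=0$ and $\bar\xi_{k+1}=\rho\bar\eta_k$.

On an eigenspace with eigenvalue $\lambda\in[\theta_K^2,1]$, put

$$
h=\tfrac12(1+\rho)^2\lambda,\qquad s_k=\bar r_k/h,\qquad
\sigma_1=h(1+\tfrac1\kappa)-1-\rho^2,\qquad \sigma_2=\rho-h(1-\tfrac1\kappa).
$$

Equations (8d) and (8e) become

$$
\bar\eta_k=s_k+\sigma_1s_{k-1}+\rho\sigma_2s_{k-2},\qquad
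\bar\xi_{k+1}=\sigma_2s_k+\rho\sigma_1s_{k-1}+\rho^3s_{k-2}.
$$

Multiplying $\rho\bar\eta_k-\bar\xi_{k+1}$ by $\rho\bar\eta_k+\bar\xi_{k+1}$ gives

$$
\begin{aligned}
\rho^2\|\bar\eta_k\|^2-\|\bar\xi_{k+1}\|^2
&=(\rho-\sigma_2)\big\langle s_k-\rho^2s_{k-2},\ (\rho+\sigma_2)(s_k+\rho^2s_{k-2})+2\rho\sigma_1s_{k-1}\big\rangle\\
&=U_k^\lambda-\rho^2U_{k-1}^\lambda,
\end{aligned}
$$

where

$$
U_k^\lambda=\frac{\rho-\sigma_2}{2}\Big[(\rho+\sigma_2+\sigma_1)\|s_k+\rho s_{k-1}\|^2+(\rho+\sigma_2-\sigma_1)\|s_k-\rho s_{k-1}\|^2\Big].
$$

Here $\rho-\sigma_2>0$, and

$$
\rho+\sigma_2+\sigma_1=(1+\rho)^2\frac\lambda\kappa-(1-\rho)^2,\qquad
\rho+\sigma_2-\sigma_1=(1+\rho)^2(1-\lambda).
$$

The first expression is nonnegative because $\lambda\ge\theta_K^2$ and $\rho\ge q_K$. The second is nonnegative because $\lambda\le1$. Summing over the eigenspaces yields $U_k\ge0$ with

$$
\|\bar\xi_{k+1}\|^2+U_k=\rho^2\big(\|\bar\eta_k\|^2+U_{k-1}\big). \tag{10}
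$$

*Step 3: the Lyapunov function.* Let $V_k=\|\bar\xi_{k+1}\|^2+U_k+4\rho^2\Phi_k$. By (9) and (10), for $k\ge1$,

$$
\rho^2\|\bar\eta_k\|^2\le V_k\le\rho^2V_{k-1}.
$$

So $\|\bar\xi_k\|$ and $\|\bar\eta_k\|$ are at most $\rho^{k-1}\sqrt{V_0}$. The same bound holds for their half-sum and half-difference. With (7), this gives

$$
\|\bar a_k\|\le\rho^2\|\bar a_{k-1}\|+\rho^{k-1}\sqrt{V_0},
\qquad\text{hence}\qquad
\|\bar a_k\|\le\rho^k\Big(\|\bar a_0\|+\frac{\sqrt{V_0}}{\rho(1-\rho)}\Big).
$$

The same estimate holds for $\bar b_k$.

Finally, $\|\nabla F(0)\|\le LD$, $\Phi_0\le\frac12\|y^\star\|^2$, and every positive eigenvalue of $P$ is at least $1/\chi$. Thus $\sqrt{V_0}$, $\|\bar a_0\|$ and $\|\bar b_0\|$ are bounded by $D$ times a constant depending only on $\kappa,\chi,\rho$. The claim follows from $\bar y_k=\bar a_k+\bar b_k$. $\blacksquare$

### 4.1 Optimality among gossip methods

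Gossip rounds before the first gradient round produce only zeros, so we ignore them.

**Theorem 4.2** (Lower bound for every schedule). *Let $\kappa,\chi>1$. Fix a schedule whose maximal runs of consecutive gossip rounds have lengths $K_1,\dots,K_m$. There are quadratic costs $f_i\in\mathcal S_{M,L}$ and a gossip matrix, which is a weighted graph Laplacian, such that every gossip method with this schedule satisfies*

$$
\frac{\|\hat y-y^\star\|}{D}\ge\frac1{2(\sqrt\kappa+1)^2}\prod_{j=1}^mq_{K_j}.
$$

**Proof.** We construct a hard linearly constrained problem and then place it on a network.

*Step 1: a chain and its reduction.* For $0<\theta<1$ and $\varrho=(1-\theta)/(1+\theta)$, direct expansion gives

$$
\mathcal Q_\theta(z,z'):=\theta(z+z')^2+\theta^{-1}(z-z')^2
=2(z^2-z'^2)+\frac{4(z'-\varrho z)^2}{1-\varrho^2}. \tag{11}
$$

Let $R_0=0$, $R_j=K_1+\dots+K_j$ and $S=R_m$. Define a symmetric tridiagonal matrix $T$, indexed by $0,\dots,S$, through

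$$
z^\top Tz=\frac{\sqrt\chi}4\Big[2z_0^2+2z_S^2+\sum_{i=1}^S\mathcal Q_{\theta_1}(z_{i-1},z_i)\Big].
$$

The right side equals

$$
\tfrac{\sqrt\chi}2(z_0^2+z_S^2)+\tfrac14\sum_i\big[(z_{i-1}+z_i)^2+\chi(z_{i-1}-z_i)^2\big].
$$

Hence $I\preceq T\preceq\chi I$.

Call the indices $R_j$ *marked*, and write $\hat z_j=z_{R_j}$. For fixed $z_0$ and $z_K$, the Cauchy–Schwarz inequality gives

$$
\min_{z_1,\dots,z_{K-1}}\ \sum_{i=1}^K\frac{(z_i-\zeta z_{i-1})^2}{1-\zeta^2}=\frac{(z_K-\zeta^Kz_0)^2}{1-\zeta^{2K}}.
$$

By (11), the minimum of $z^\top Tz$ over the unmarked entries is therefore

$$
\frac{\sqrt\chi}4\Big[2\hat z_0^2+2\hat z_m^2+\sum_{j=1}^m\mathcal Q_{\theta_{K_j}}(\hat z_{j-1},\hat z_j)\Big]. \tag{12}
$$

*Step 2: the constrained problem.* Let $\delta^2=\dfrac{\sqrt{\kappa\chi}}{2(\sqrt\kappa+1)}$ and define

$$
h_0=\delta\mathsf e_0,\qquad
h_j=\tfrac12\chi^{1/4}\sqrt{\theta_{K_j}}\,(\mathsf e_{R_{j-1}}+\mathsf e_{R_j})\quad(1\le j\le m),\qquad
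h_{m+1}=\delta\mathsf e_S.
$$

By (12) and $\delta^2\le\sqrt\chi/2$, the matrix $T'=T-\sum_jh_jh_j^\top$ is positive semidefinite. Put

$$
B=\big[\,h_0\ \cdots\ h_{m+1}\ \ (T')^{1/2}\,\big].
$$

Then $BB^\top=T$, so the nonzero eigenvalues of $\Lambda=B^\top B$ lie in $[1,\chi]$.

Let $u_0,\dots,u_{m+1}$ be the first $m+2$ coordinate vectors of the domain of $B$, so that $Bu_j=h_j$. Define

$$
Q=MI+(L-M)\sum_ju_ju_j^\top,\qquad F_0(x)=\tfrac12(x-u_0)^\top Q(x-u_0).
$$

The minimizer of $F_0$ on $\ker B$ is $x^\star=u_0-Q^{-1}B^\top z$, where $z$ minimizes $\frac12z^\top Hz-\delta z_0$ and

$$
H=BQ^{-1}B^\top=\frac1M\Big[T-\Big(1-\frac1\kappa\Big)\sum_jh_jh_j^\top\Big].
$$

The vectors $h_j$ involve only marked entries. By (12) and then (11), the minimum of $z^\top Hz$ over the unmarked entries is

$$
\frac{\sqrt\chi}{4M\sqrt\kappa}\Big[2\hat z_0^2+2\hat z_m^2+\sum_{j=1}^m\mathcal Q_{\theta_{K_j}/\sqrt\kappa}(\hat z_{j-1},\hat z_j)\Big]
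=\frac{\sqrt\chi}{M\sqrt\kappa}\Big[\hat z_0^2+\sum_{j=1}^m\frac{(\hat z_j-q_{K_j}\hat z_{j-1})^2}{1-q_{K_j}^2}\Big].
$$

Thus $\hat z_0=\delta M\sqrt{\kappa/\chi}$ and $\hat z_j=q_{K_j}\hat z_{j-1}$. It follows that

$$
|\langle u_{m+1},x^\star\rangle|=\frac{\delta\hat z_m}L=\frac1{2(\sqrt\kappa+1)}\prod_{j=1}^mq_{K_j}. \tag{13}
$$

Moreover, $x^\star$ is the $Q$-orthogonal projection of $u_0$ onto $\ker B$, and $u_0^\top Qu_0=L$. Hence

$$
\|x^\star\|\le\sqrt\kappa,\qquad\|\nabla F_0(x^\star)\|\le L. \tag{14}
$$

*Step 3: what a method can reach.* Consider a method that uses $\nabla F_0$ and $\Lambda$ in place of $\nabla F$ and $W$. Define

$$
\mathcal V_{j,r}=\operatorname{span}\{u_i:i<j\}+\operatorname{span}\{B^\top\mathsf e_l:l<r\}.
$$

We have $\Lambda u_i=B^\top h_i$ and $\Lambda B^\top\mathsf e_l=B^\top T\mathsf e_l$. Since $T$ is tridiagonal,

$$
\Lambda\mathcal V_{j,r}\subset\mathcal V_{j,r+1}\qquad\text{for }R_{j-1}\le r<R_j.
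$$

Also, $\langle u_i,B^\top\mathsf e_l\rangle=\langle h_i,\mathsf e_l\rangle=0$ when $i>j$ and $l<R_j$. So $\nabla F_0$ maps $\mathcal V_{j+1,R_j}$ into itself.

By induction, all stored vectors lie in $\mathcal V_{j,R_j}$ after the $j$th run of gossip rounds. They lie in $\mathcal V_{j+1,R_j}$ after the gradient rounds that follow it. The output therefore belongs to $\mathcal V_{m+1,S}$, which is orthogonal to $u_{m+1}$. Its error is at least (13).

*Step 4: realization on a network.* Let $\lambda_1,\dots,\lambda_J$ be the nonzero eigenvalues of $\Lambda$, with orthonormal eigenvectors $v_l$. Take one agent for each $\sigma\in\{\pm1\}^J$. Let $O_\sigma$ fix $\ker\Lambda$ pointwise and send $v_l$ to $\sigma_lv_l$. With $\varepsilon_l=1-\lambda_l/\chi\in[0,1-1/\chi]$, define

$$
f_\sigma(x)=F_0(O_\sigma x),\qquad
W=\chi\Big[I-\bigotimes_{l=1}^J\frac12\begin{pmatrix}1+\varepsilon_l&1-\varepsilon_l\\1-\varepsilon_l&1+\varepsilon_l\end{pmatrix}\Big].
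$$

This $W$ is a weighted Laplacian. For $A\subset\{1,\dots,J\}$, the vector $(\prod_{l\in A}\sigma_l)_\sigma$ has eigenvalue $\chi(1-\prod_{l\in A}\varepsilon_l)$, which lies in $[1,\chi]$ unless $A$ is empty. So $W$ is a gossip matrix.

The map $\iota x=(O_\sigma x)_\sigma$ multiplies norms by $\sqrt n$ and satisfies

$$
W\iota x=\iota\Lambda x,\qquad\nabla F(\iota x)=\iota\nabla F_0(x).
$$

Since $x^\star\in\ker\Lambda$ and $\nabla F_0(x^\star)\in\operatorname{ran}\Lambda$, we obtain $y^\star=\iota x^\star$. Every run on the network is thus the image under $\iota$ of a run as in Step 3. Now (13) and (14) prove the theorem. $\blacksquare$

Combining the two bounds gives our main result.

**Theorem 4.3** (Optimal rate of gossip methods). *Let $\kappa,\chi>1$, $N\ge1$, $R\ge0$, and $c=1/(2(\sqrt\kappa+1)^2)$.*

*(a) We have $\mathcal E(N,R)\ge c\,\rho_{R/N}^N$.*

*(b) Let $K\ge1$ be an integer with $\rho_K\le\sqrt\kappa-1$, which always holds if $\kappa\ge4$. Then, with $C$ independent of $N$,*

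$$
c\,\rho_K^N\le\mathcal E(N,KN)\le C\,\rho_K^N .
$$

**Proof.** Let $\psi(t)=\ln(1/q_t)$. Then $\psi(0)=0$ and

$$
\psi'(t)=\sqrt\kappa\,\ln(1/\zeta)\,\frac{1-\theta_t^2}{\kappa-\theta_t^2}.
$$

So $\psi$ is strictly increasing and strictly concave. A schedule has at most $N$ runs of gossip rounds, of total length at most $R$. Padding with runs of length zero and applying Jensen's inequality gives $\sum_j\psi(K_j)\le N\psi(R/N)$. Theorem 4.2 yields $\mathcal E(N,R)\ge c\,q_{R/N}^N$.

Next, give all agents the same cost. All stored vectors then have the form $\mathbf 1\otimes x$, gossip returns zero, and $g^\star=0$. Lemma 2.1 gives $\mathcal E(N,R)\ge\rho_{\rm TM}^N$. This proves (a).

Part (b) follows from (a) and Theorem 4.1 with $\rho=\rho_K$. $\blacksquare$

The two branches of $\rho_t$ meet when $\theta_t=1/(1+\rho_{\rm TM})$. This happens at the real number

$$
K_0=\frac{\ln(1+2/\rho_{\rm TM})}{\ln(1/\zeta)}. \tag{15}
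$$

**Corollary 4.1** (The price of the centralized rate).

*(a) For all $\kappa,\chi>1$ and integers $K\ge1$, we have $\mathcal E(N,KN)=O(\rho_{\rm TM}^N)$ if and only if $K\ge K_0$. For $K=1$, the condition is $\chi\le(2-1/\sqrt\kappa)^2$.*

*(b) Let $\kappa\ge4$ and $K_0>1$. Consider gossip methods with worst-case relative error $\epsilon\to0$. The least number of gossip rounds is $(1+o(1))\ln(1/\epsilon)/\psi(1)$. Methods that use an asymptotically minimal number of gradient rounds need at least*

$$
\frac{K_0\,\psi(1)}{\psi(K_0)}-o(1)
$$

*times as many. This ratio exceeds $1$. It is attained if $K_0$ in the numerator is replaced by $\lceil K_0\rceil$. Both ratios tend to $\ln3$ as $\kappa,\chi\to\infty$.*

**Proof.** Part (a) follows from Theorem 4.3, because $\rho_{\rm TM}\le\sqrt\kappa-1$.

For (b), concavity gives $\psi(K_j)\le K_j\psi(1)$ for integers $K_j$. Theorem 4.2 then gives the lower bound on gossip rounds, and (8) with $K=1$ attains it.

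By Theorem 4.3, the minimal number of gradient rounds is $N=(1+o(1))\ln(1/\epsilon)/\psi(K_0)$. The same theorem gives $\ln(1/\epsilon)\le N\psi(R/N)+O(1)$. Hence $R/N\ge K_0-o(1)$, while $K=\lceil K_0\rceil$ suffices.

The ratio exceeds $1$ by strict concavity. Its limit follows from $K_0\sim\frac12\sqrt\chi\ln3$, $\psi(1)\sim2/\sqrt{\kappa\chi}$ and $\psi(K_0)\sim1/\sqrt\kappa$. $\blacksquare$

### 4.2 Analysis of message-passing methods

The graph in Theorem 4.2 is complete, so that theorem says nothing about methods that can bypass $W$. The next result uses a layered graph, where distance is the only obstacle to communication. As in [4], the costs are defined on $\ell^2$.

**Theorem 4.4** (Lower bound for message passing). *Let $K\ge1$ and $m\ge2$ be integers with $m<\theta_K^{-2}$. There are a number $v>m/4$ and a finite graph, with a weighted Laplacian that is a gossip matrix, such that the following holds for every $\kappa>1$. There are quadratic costs $f_i\in\mathcal S_{M,L}$ on $\ell^2$ on which every message-passing method with at most $K$ communication rounds after each gradient round satisfies*

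$$
\limsup_{N\to\infty}\|\hat x_{i,N}-x^\star\|^{1/N}\ge\exp\Big(-\frac{\sqrt\kappa}{(\kappa-1)\sqrt v}\Big).
$$

*Here $\hat x_{i,N}$ is the output of any agent $i$ after $N$ gradient rounds.*

**Proof.** *Step 1: a weighted path.* The Ehrenfest matrix $E_0$ is symmetric tridiagonal and indexed by $0,\dots,m$. Its diagonal entries are $m/2$, and its $(j,j+1)$ entry is $-\frac12\sqrt{(j+1)(m-j)}$. Its eigenvalues are $0,1,\dots,m$ [17]. Its unit kernel vector has entries $\sqrt{\mu_j}$, where $\mu_j=2^{-m}\binom mj$.

Since $m<\theta_K^{-2}$, a positive multiple $E$ of $E_0$ has its nonzero eigenvalues $\varepsilon_1,\dots,\varepsilon_m$ in $(\theta_K^2,1)$. Let $\lambda_{i1},\dots,\lambda_{iK}\in(1,\chi)$ be the roots of $p_K(\lambda)=\varepsilon_i$. Logarithmic differentiation of $p_K-\varepsilon_i$ at $0$ gives

$$
\sum_l\frac1{\lambda_{il}}=\frac{p_K'(0)}{\varepsilon_i}.
$$

Let $\Lambda$ be the diagonal matrix with the $mK+1$ distinct entries $0$ and $\lambda_{il}$. Define an isometry $\mathcal I:\mathbb R^{m+1}\to\mathbb R^{mK+1}$ as follows. It sends the unit kernel vector of $E$ to that of $\Lambda$. It sends a unit eigenvector for $\varepsilon_i$ to

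$$
\sum_l\sqrt{\frac{\varepsilon_i}{p_K'(0)\lambda_{il}}}\ \mathsf e_{il}.
$$

Then $p_K(\Lambda)\mathcal I=\mathcal IE$, and for $t\ge1$,

$$
\mathcal I^\top\Lambda^t\mathcal I=E\,s_{t-1}(E)/p_K'(0), \tag{16}
$$

where $s_t(\varepsilon)$ is the sum of the $t$th powers of the roots of $p_K-\varepsilon$. By Newton's identities, $s_t$ is a polynomial of degree at most $\lfloor t/K\rfloor$. So (16) is a polynomial in $E$ of degree at most $\lceil t/K\rceil$.

Put $u_j=\mathcal I\mathsf e_j$. Every eigenvector of $E$ has a nonzero first entry, so $u_0$ is cyclic for $\Lambda$. Orthonormalize $u_0,\Lambda u_0,\dots$ to obtain a basis $w_0,\dots,w_{mK}$. With suitable signs, $\Lambda$ becomes a tridiagonal matrix $J$ with negative off-diagonal entries. By the Perron–Frobenius theorem, its unit kernel vector has the form $(\sqrt{\pi_t})_t$ with all $\pi_t>0$.

The vector $\mathsf e_j$ is a polynomial of degree $j$ in $E$ applied to $\mathsf e_0$. Hence $u_j\in\operatorname{span}\{w_t:t\le jK\}$. By (16), $u_j$ is orthogonal to $w_t$ for $t\le(j-1)K$. Thus $u_j$ is supported on the indices of *level* $\lceil t/K\rceil=j$. The kernel of $\Lambda$ is spanned by $\sum_j\sqrt{\mu_j}\,u_j$. So under $\pi$ the level has distribution $\mu$, with variance $m/4$.

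*Step 2: the network.* Mix $\pi$ with a small equal mass at each of its two endpoints. Since $m\ge2$, this increases the variance of the level. Approximate the result by positive rational weights $n_t/n$, keeping a variance $v>m/4$.

Let $\Delta=\operatorname{diag}(\sqrt{n\pi_t/n_t})$ and $J'=\Delta J\Delta$. The kernel of $J'$ is spanned by $(\sqrt{n_t})_t$. If the perturbation is small, its other eigenvalues remain in $(1,\chi)$.

Place $n_t$ agents in layer $t$, and join agents in equal or adjacent layers. Let the columns of $\Xi$ be the normalized indicator vectors of the layers. Then

$$
W=\Xi J'\Xi^\top+\chi(I-\Xi\Xi^\top)
$$

is a weighted Laplacian on this graph and a gossip matrix. Write $\varphi_i$ for the level of agent $i$. Agents within $K$ hops of each other have levels differing by at most $1$.

*Step 3: the costs.* For $x=(x^+,x^-)\in\ell^2(\mathbb Z)^2$, let

$$
f_i(x)=\frac M2\|x\|^2+\frac{L-M}4\sum_{t\in\mathbb Z}\big(x^+_t-x^-_{t-\varphi_i}\big)^2-x_0^+ .
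$$

Its Hessian has eigenvalues $M$ and $L$.

At agent $i$, give $x_t^+$ the height $t-\varphi_i/2$ and $x_t^-$ the height $t+\varphi_i/2$. The gradient of $f_i$ couples only coordinates of equal height, and its constant term has height at most $0$. Over $K$ communication rounds, the height of a coordinate increases by at most $1/2$. After $N$ gradient rounds and the communication that follows them, every stored vector therefore has $x_t^+=0$ for $t>(N+m)/2$.

Let $\varsigma=(\kappa-1)/(\kappa+1)$, and let $A$ be convolution with the distribution of the level of a uniformly random agent. The optimality conditions are

$$
x^{\star-}=\varsigma A^\top x^{\star+},\qquad x^{\star+}-\varsigma Ax^{\star-}=\frac{2\,\mathsf e_0}{L+M}.
$$

Hence

$$
x^{\star+}=\frac2{L+M}\sum_{k\ge0}\varsigma^{2k}(AA^\top)^k\mathsf e_0,
$$

and all entries of this vector are nonnegative.

Put $\tau=\sqrt\kappa/((\kappa-1)\sqrt v)$. For two independent levels $\varphi,\varphi'$, symmetry and $\cosh z\ge1+z^2/2$ give

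$$
\varsigma^2\,\mathbb E\,e^{2\tau(\varphi-\varphi')}\ge\varsigma^2(1+4\tau^2v)=1.
$$

Therefore $\sum_tx_t^{\star+}e^{2\tau t}=\infty$. The part with $t<0$ converges, so

$$
\limsup_{t\to+\infty}(x_t^{\star+})^{1/t}\ge e^{-2\tau}.
$$

The error after $N$ gradient rounds is at least $x_t^{\star+}$ with $t=\lfloor(N+m)/2\rfloor+1$. This proves the claim. $\blacksquare$

**Remark 4.1** (The threshold for large $\kappa$ is the same in both models). Fix $\chi$ and $K$.

- If $\zeta^K<1/3$, then (8) attains $\rho_{\rm TM}$ for all large $\kappa$, by (15).
- If $\zeta^K>1/3$, then $\theta_K^{-2}>4$, and Theorem 4.4 with $m=4$ gives $v>1$. Since $\ln(1/\rho_{\rm TM})\ge1/\sqrt\kappa$, no method covered by that theorem attains $\rho_{\rm TM}$ when $\kappa$ is large.

In the second case, take $m=\lceil\theta_K^{-2}\rceil-1$ and $\kappa\ge4$. The exponent of (8) is $\psi(K)\ge2\theta_K/\sqrt\kappa$. In the worst case, message passing can improve this exponent by a factor of at most $\frac{\kappa}{\kappa-1}\sqrt{1+1/m}$. $\square$

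## 5 Numerical example

Let $\kappa=100$ and $\chi=81$. Then $\rho_{\rm TM}=0.9$, $\zeta=0.8$ and $K_0\approx5.24$. The table evaluates (3). It lists the asymptotic numbers of rounds per decimal digit of accuracy, and involves no simulation.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\rho_K$ | 0.9780 | 0.9570 | 0.9375 | 0.9196 | 0.9036 | 0.9000 |
| Gradient rounds | 103.6 | 52.4 | 35.7 | 27.5 | 22.7 | 21.9 |
| Gossip rounds | 103.6 | 104.9 | 107.0 | 109.9 | 113.6 | 131.1 |

Moving from $K=1$ to $K=5$ saves 78% of the gradients for 10% more communication. Six gossip rounds per gradient give exactly the centralized rate, and further rounds cannot improve it.

## 6 Conclusion

We constructed a distributed TM method and proved that, for $\kappa\ge4$, it has the optimal rate among gossip methods for every integer number of gossip rounds per gradient. For every $\kappa>1$, it attains the centralized rate with the least possible such number, $\lceil K_0\rceil$. As $\kappa\to\infty$, this threshold also governs message-passing methods with a fixed communication budget after each gradient round.

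Three questions are not settled here:

1. The exact rate when $\kappa<4$ and $q_K>\sqrt\kappa-1$.
2. The exact rate for non-integer ratios of gossip rounds to gradient rounds.
3. The exact message-passing rate at finite $\kappa$.

In the first two cases, Theorem 4.3(a) remains a valid lower bound.

## References

[1] B. Sun, J. George and S. Kia, "High-resolution modeling of the fastest first-order optimization method for strongly convex functions," arXiv:2008.11199, 2020.

[2] B. Van Scoy, R. A. Freeman and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Systems Letters*, vol. 2, 2018.

[3] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *Journal of Complexity*, vol. 68, 2022.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

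[5] D. Kovalev, A. Salim and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[6] A. Salim, L. Condat, D. Kovalev and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," *AISTATS*, 2022.

[7] B. Van Scoy and L. Lessard, "A distributed optimization algorithm over time-varying graphs with efficient gradient evaluations," arXiv:1905.11982, 2019.

[8] Q. Tian, L. Chai and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[9] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[10] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, 2016.

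[11] S. Cyrus, B. Hu, B. Van Scoy and L. Lessard, "A robust accelerated optimization algorithm for strongly convex functions," *American Control Conference*, 2018.

[12] C. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM Journal on Control and Optimization*, vol. 59, 2021.

[13] S. Zhang, W. Wu, Z. Li, J. Chen and T. T. Georgiou, "Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis," *IEEE Transactions on Automatic Control*, vol. 69, 2024.

[14] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[15] J. S. Geronimo and W. Van Assche, "Orthogonal polynomials on several intervals via a polynomial mapping," *Transactions of the American Mathematical Society*, vol. 308, 1988.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

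[17] M. Kac, "Random walk and the theory of Brownian motion," *American Mathematical Monthly*, vol. 54, 1947.
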